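# Wavelet Density Estimators for Diffusion Paths: The Exponents 1/2 and 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wavelet thresholding estimators of the density of a random curve are usually studied on an intersection of a Besov and a weak Besov space, whose index $\theta$ is the exponent of the rate of convergence. We compute this index for the Wiener density of a diffusion $dX=b(t,X)\,dt+dW$, $X_0=0$. The drift is Lipschitz and Gevrey in space and $C^{3/2}$ in time, and the density satisfies a moment condition. We allow all orthonormal bases whose $k$-th element depends on $k^{o(1)}$ linear functionals of the curve. The supremum of $\theta$ over these bases takes only three values. It is $1/2$ if $b$ is not a gradient. It is $3/4$ for gradients, except in an explicit degenerate case, where it is $1$. One explicit basis yields every exponent below $1/2$, respectively $3/4$, also for mixtures of diffusions and for consecutive increments of one trajectory with periodic drift. Bases of the same kind built on the Karhunen–Loève scores of Brownian motion cannot exceed $1/2$ when $b(1,\cdot)\not\equiv0$.

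**Keywords:** functional data; density estimation; hard thresholding; maxisets; Wiener measure; diffusion processes; martingale differences

**MSC:** 62G07; 62G20; 62R10; 60H07; 41A25

## 1. Introduction

Wavelet methods entered density estimation for functional data through the bases of Goh [1] and the linear estimator of Prakasa Rao [2]. Chesneau, Kachour and Maillot [3] introduced hard thresholding in this setting. Using the maxiset theory of [4], they obtained the rate $(\ln n/n)^\theta$ for independent curves under the hypothesis
$$f\in\mathcal B^{\theta/2}_\infty(\mathbf H)\cap\mathcal W^{2(1-\theta)}(\mathbf H).\tag{1}$$
Didi, Al Harby and Bouzebda [5] study the same estimator and hypothesis for stationary ergodic curves.

On an interval, (1) is a familiar smoothness condition. On a space of curves, it is not clear which processes satisfy it, in which basis, or with which $\theta$. We ask this question for diffusions, the standard curves that have a density with respect to Wiener measure.

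The kernel and Fourier–Hermite estimators of Dabo-Niang [6,7] were designed for diffusions and have logarithmic rates. Delaigle and Meister [8] obtained polynomial rates for curves observed with additive Brownian noise, under a stretched exponential decay condition on a covariance operator. They also point out that the hypotheses of [2,3] are hard to verify. We know of no earlier computation of the index in (1) for diffusion densities.

The answer depends on the geometry of the drift, and further smoothness does not improve it. For the drifts and bases described in the abstract, and defined precisely below, Theorem 4 gives the following values. Here $V=\partial_tU+\frac12\Delta U+\frac12|\nabla U|^2$.

| Type | Drift | Supremum of $\theta$ |
|---|---|---|
| I | $b(t,\cdot)$ is not a gradient for some $t$ | $1/2$ |
| II | $b=\nabla U$, and $V(t,\cdot)$ is not affine for some $t$ | $3/4$ |
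| III | $b=\nabla U$, and $V(t,\cdot)$ is affine for all $t$ | $1$ |

The curl of $b$ and the field $\nabla V$ are reciprocal characteristics in the sense of Krener [9].

Two lines of earlier work underlie the proofs. Bachmayr, Cohen, DeVore and Migliorati [10], following Hoang and Schwab [11], derive sparsity from mixed derivatives of bounded order in each variable, and show the benefit of localized coordinates. For elliptic equations with a Brownian log-coefficient, they obtain $N$-term Hermite errors $N^{-s}$ with $s<1/2$. For our densities and basis, Theorem 1 gives all $s<3/2$ in the gradient case, and Theorem 3 shows that $3/2$ cannot be exceeded in type II.

The second line is the numerical analysis of stochastic differential equations. Clark and Cameron [12] identified Lévy's area as an obstacle to approximation, and Dickinson [13] treated general linear functionals. Schemes of strong order $3/2$ use increments together with time integrals [14], as our coordinates do. These results count linear functionals. A statistical rate requires us to count basis functions of those functionals as well, and a full tensor basis has exponentially many.

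Section 2 constructs the basis. Sections 3 and 4 state the upper and lower bounds. Applications are given in Section 5, concluding remarks in Section 6, and proofs in Section 7.

## 2. Multiresolution Analysis on Wiener Space

Let $\mathbf S$ be the space of continuous paths $[0,1]\to\mathbb R^d$ starting at $0$. Let $\nu$ be Wiener measure, $W$ the coordinate process and $\mathbf H=L^2(\nu)$. We write $\|\cdot\|_p$ for the norm of $L^p(\nu)$, with $\|\cdot\|=\|\cdot\|_2$, and $\mathbb E_\nu$ for the integral.

A *score* is a variable $W(h)=\int_0^1h\cdot dW$ with $h\in\mathfrak h=L^2([0,1];\mathbb R^d)$. Point values, Fourier coefficients and principal component scores are examples.

**Definition 1.** *An orthonormal basis $\mathcal E=(e_k)_{k\ge1}$ of $\mathbf H$ is* cylindrical *if $e_k$ is a measurable function of $d_k$ scores, where $d_k=O(k^\varepsilon)$ for every $\varepsilon>0$. The scores may change with $k$.*

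For example, the Fourier–Hermite basis has $d_k\le\log_2k$ if each product is listed after its subproducts. Some restriction on the basis is necessary, since any density is proportional to the first element of some basis.

### 2.1. Besov Spaces

We use the blocks $\mathcal I_m=\{1,\dots,2^m\}$ and $\mathcal J_m=\mathcal I_{m+1}\setminus\mathcal I_m$. For $0<\theta<1$, denote the space in (1) by $\mathcal M_\theta(\mathcal E)$. With $\beta_k=\langle f,e_k\rangle$, it is defined by
$$\sup_{N\ge1}N^\theta\sum_{k>N}\beta_k^2<\infty,\qquad \sup_{\lambda>0}\lambda^{2(1-\theta)}\#\{k:|\beta_k|\ge\lambda\}<\infty.\tag{2}$$
By summation over dyadic values of $\lambda$, the second condition is equivalent to
$$\sup_{\lambda>0}\lambda^{-2\theta}\sum_k\beta_k^2\,\mathbf 1\{|\beta_k|<\lambda\}<\infty.\tag{3}$$

**Definition 2.** *The* index $\theta^*(f)$ *is the supremum of the $\theta\in(0,1)$ such that $f\in\mathcal M_\theta(\mathcal E)$ for some cylindrical basis $\mathcal E$.*

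### 2.2. Construction of the Basis

We use Alpert's piecewise linear wavelets [15] twice, first in time and then in the value of each score.

Let $\eta_0(y)=\sqrt3(2y-1)$. Let $\eta_1,\eta_2$ be an orthonormal basis of the functions on $[0,1)$ that are affine on each half and orthogonal to $1$ and $y$. Alpert's orthonormal basis $\mathcal A$ of $L^2[0,1)$ consists of $1$, $\eta_0$ and
$$2^{l/2}\eta_e(2^ly-a),\qquad e=1,2,\quad l\ge0,\quad0\le a<2^l.$$
The last function has *level* $l$ and *interval* $[a2^{-l},(a+1)2^{-l})$. The functions $1$ and $\eta_0$ have level $0$ and interval $[0,1)$. Fix an integer $C_0\ge2$ such that the squares of the functions of level $l$ sum to at most $C_02^l$ at every point.

Multiplying $\mathcal A$ by the coordinate vectors of $\mathbb R^d$ gives an orthonormal basis $(h_i)_{i\in\Lambda}$ of $\mathfrak h$. Let $j(i)$ be the level of $h_i$, and put $\xi_i=W(h_i)$. For finite $u\subset\Lambda$, put $J(u)=\sum_{i\in u}j(i)$.

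Let $\mathsf N$ be the standard normal distribution function. The $\mathsf N(\xi_i)$ are independent and uniform, and they generate the $\sigma$-field. Hence the constant $1$ and the products
$$\prod_{i\in u}\chi_i(\mathsf N(\xi_i)),\qquad u\ne\emptyset\text{ finite},\quad\chi_i\in\mathcal A\setminus\{1\},\tag{4}$$
form an orthonormal basis of $\mathbf H$.

It remains to order them. A *group* $G$ consists of all products with a given $u$ and given levels $l_i$ of the $\chi_i$. Put
$$L_G=\prod_{i\in u}C_02^{l_i},\qquad\omega_G=2^{J(u)}L_G.$$
Start with $e_1=1$ and go through the groups by nondecreasing $\omega_G$. For each $G$, first append $L_G$ functions of the form $\eta_0(\mathsf N(\xi_i))$ that are not yet listed; we call them *fillers*. Then append the members of $G$ that are not yet listed. Denote the resulting sequence by $\mathcal E_0=(e_k)$.

**Proposition 1.** *The basis $\mathcal E_0$ is well defined and cylindrical, and $\sum_{k\le N}e_k^2\le4N$ everywhere. For every $\varepsilon>0$, each member of $G$ has position at most $C_\varepsilon\omega_G^{1+\varepsilon}$.*

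**Remark 1.** Condition (E.2) of [5] therefore holds with constant $8$. Conditions (A.1) and (E.1) there concern values at nodes. They impose nothing here, because no continuity is required and $\nu$ has no atoms. Indeed, take distinct paths $z_\ell$ as nodes and redefine $e_k(z_\ell)=\delta_{k\ell}$. All the node matrices become identities, and the associated wavelets are the $e_k$ themselves.

## 3. Problem Definition of the Density Estimation

Fix $A>0$ and $\gamma\ge1$. For a smooth vector field $v$ on $\mathbb R^d$, put
$$[v]_\gamma=|v(0)|+\sup_{m\ge1}\sup_x\,(m!)^{-\gamma}\|D^mv(x)\|.$$
Consider the equation $dX_t=b(t,X_t)\,dt+dW_t$, $X_0=0$, under the following assumption.

**(D.1)** The map $t\mapsto b(t)=b(t,\cdot)$ is differentiable for this norm, and
$$[b(t)]_\gamma\le A,\qquad[\partial_tb(t)]_\gamma\le A,\qquad[\partial_tb(t)-\partial_tb(t')]_\gamma\le A|t-t'|^{1/2}.$$

By Girsanov's theorem, $X$ has density $f_b=e^\Phi$ with respect to $\nu$, where
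$$\Phi=\int_0^1b(t,W_t)\cdot dW_t-\frac12\int_0^1|b(t,W_t)|^2dt.\tag{5}$$

**(D.2)** For all $p\ge1$, $\|f_b\|_p\le e^{Ap}$.

After enlarging $A$, (D.2) holds whenever $f_b$ is bounded, which is assumption (F.1) of [5]. It also holds whenever $b$ is bounded, since then $\|f_b\|_p\le\exp\{(p-1)\sup|b|^2/2\}$.

Let $\mathcal D_1$ be the class of drifts satisfying (D.1) and (D.2). Let $\mathcal D_2$ be the subclass of gradients $b=\nabla U$, normalized by $U(t,0)=0$. The two classes coincide when $d=1$. For $b\in\mathcal D_2$, Itô's formula gives
$$\Phi=U(1,W_1)-\int_0^1V(t,W_t)\,dt,\qquad V=\partial_tU+\tfrac12\operatorname{div}b+\tfrac12|b|^2.\tag{6}$$

For $\sigma\in\{1,2\}$, let $\mathcal K_\sigma$ be the closed convex hull of $\{f_b:b\in\mathcal D_\sigma\}$ in $\mathbf H$. It contains the density of every diffusion whose drift is drawn at random from $\mathcal D_\sigma$. Put
$$\theta_\sigma=1-\frac1{2\sigma},\qquad\text{so that}\quad\theta_1=\tfrac12,\quad\theta_2=\tfrac34.$$

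**Theorem 1.** *Let $\sigma\in\{1,2\}$ and $0<\theta<\theta_\sigma$. In the basis $\mathcal E_0$, the numbers $\alpha_k=\sup_{f\in\mathcal K_\sigma}|\langle f,e_k\rangle|$ satisfy*
$$\sum_k\alpha_k^{2(1-\theta)}<\infty,\qquad\sum_kk^\theta\alpha_k^2<\infty.$$
*In particular, $\mathcal K_\sigma\subset\mathcal M_\theta(\mathcal E_0)$.*

### Density Function Estimator

Given curves $\mathbf X_1,\dots,\mathbf X_n$ with $n\ge8$, put $\widehat\beta_k=n^{-1}\sum_ie_k(\mathbf X_i)$. Let $N_n$ be the power of $2$ in $(n/\ln n,\,2n/\ln n]$. The estimator is
$$\widehat f_n=\widehat\beta_1e_1+\sum_{k=2}^{N_n}\widehat\beta_k\,\mathbf 1\{|\widehat\beta_k|\ge\lambda_n\}\,e_k,\qquad\lambda_n=\kappa_n\sqrt{\frac{\ln n}n}.\tag{7}$$
For constant $\kappa_n$, this is the estimator of [3,5]. Following the martingale approach of [5], we make an assumption on conditional densities.

**(S$_\sigma$)** The curves are adapted to a filtration $(\mathcal F_i)$. Given $\mathcal F_{i-1}$, the curve $\mathbf X_i$ has a density $f_i$ that belongs to $\mathcal K_\sigma$ almost surely.

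Put $\bar f_n=n^{-1}\sum_{i\le n}f_i$.

**Theorem 2.** *Assume (S$_\sigma$). Use the basis $\mathcal E_0$ and $\kappa_n=\exp\{(\ln n)^{2/3}\}$. For every $0<\theta<\theta_\sigma$,*
$$\mathbb E\|\widehat f_n-\bar f_n\|^2\le C(A,\gamma,d,\theta)\,n^{-\theta}.$$
*If all $f_i\le C_f$, the same rate holds with a sufficiently large constant $\kappa_n=\kappa(C_f)$.*

For independent curves with density $f\in\mathcal K_\sigma$, we have $\bar f_n=f$. The estimator does not use $A$, $\gamma$ or $\sigma$.

**Remark 2.** For dependent curves, the term $\mathbb E\|\bar f_n-f\|^2$ needs a separate bound. The proofs in [5] control the corresponding term only by $o(1)$, which gives no rate, so we do not use their risk bound. Section 5.2 bounds this term in an example.

## 4. Optimality of the Exponents

In this section the drift is fixed, and the scores and bases may depend on it. Let $\Delta_N(f)$ be the infimum of $\|f-g\|^2$ over all $g\in\mathbf H$ that are functions of $N$ scores.

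**Theorem 3.** *Assume (D.1) and (D.2). As $N\to\infty$,*
$$\Delta_N(f_b)\asymp N^{-1}\ \text{ in type I},\qquad\Delta_N(f_b)\asymp N^{-3}\ \text{ in type II}.$$
*In type III, $\Delta_{d+1}(f_b)=0$.*

The lower bounds apply to every estimator that is a function of $N$ scores of its argument, even if the scores are selected from the data. In types I and II, a polylogarithmic number of scores, as in the tuning of [8], therefore cannot give a polynomial rate.

**Theorem 4.** *Assume (D.1) and (D.2). Then $\theta^*(f_b)$ equals $1/2$ in type I, $3/4$ in type II and $1$ in type III.*

*In types I and II, take any cylindrical basis, any $\kappa_n\ge1$ and any law of the observations. For every $\theta>\theta^*(f_b)$, the estimator (7) satisfies*
$$\limsup_{n\to\infty}n^\theta\,\mathbb E\|\widehat f_n-f_b\|^2=\infty.$$

The choice of scores matters. The Karhunen–Loève scores of $\nu$ are $W(\sqrt2\cos(\pi_kt)\,v)$, where $\pi_k=(k-\frac12)\pi$ and $v$ is a coordinate vector.

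**Proposition 2.** *Let $b\in\mathcal D_2$ with $b(1,\cdot)\not\equiv0$. There is $c>0$ such that $\|f_b-g\|^2\ge c/N$ whenever $g$ is a function of $N\ge1$ Karhunen–Loève scores. If a cylindrical basis $\mathcal E$ uses only these scores, then $f_b\notin\mathcal M_\theta(\mathcal E)$ for $\theta>1/2$.*

**Remark 3.** Uniformly over $\mathcal D_2$, no estimator of any kind improves the exponent $3/4$ for independent curves. The class contains the drifts $b(t)$ in a small ball of $C^{3/2}[0,1]$. For these, the mean curve is sufficient, and the projection of $f_b$ on the first Wiener chaos is $W(b)$. The classical white noise lower bound $cn^{-3/4}$ for smoothness $3/2$ therefore applies [16].

## 5. Applications

### 5.1. Three Diffusions

The Ornstein–Uhlenbeck drift $b(x)=-x$ on $\mathbb R$ has $V=(x^2-1)/2$ and $f_b\le e^{1/2}$. Its index is $3/4$, although Karhunen–Loève scores give at most $1/2$.

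The planar drift $b(x)=(-\sin x_2,\sin x_1)$ is analytic and has index $1/2$.

The drift $b(x)=\tanh x$ has $V=1/2$ and index $1$.

### 5.2. Curves Cut from One Ergodic Trajectory

Let $b$ be independent of time and $\mathbb Z^d$-periodic, with $[b]_\gamma<\infty$. Let $Z$ be the corresponding diffusion on $[0,\infty)$, started so that it is stationary modulo $\mathbb Z^d$. The curves
$$\mathbf X_i(t)=Z_{i-1+t}-Z_{i-1},\qquad0\le t\le1,$$
form a stationary ergodic sequence. With $\mathcal F_i$ generated by $(Z_t)_{t\le i}$, we have $f_i=f_{b(Z_{i-1}+\cdot)}$, and the marginal density is $f=\mathbb Ef_i$. Thus (S$_1$) holds for a suitable $A$, and (S$_2$) holds if $b$ is a gradient.

The chain $Z_i$ on the torus has a continuous positive transition density, so it satisfies Doeblin's condition. Since the $f_i$ are bounded in $\mathbf H$, this gives $|\mathbb E\langle f_i-f,f_{i+k}-f\rangle|\le C\rho^k$ for some $\rho<1$. Hence $\mathbb E\|\bar f_n-f\|^2\le C/n$.

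Theorem 2 now yields $\mathbb E\|\widehat f_n-f\|^2=O(n^{-\theta})$ for every $\theta<1/2$. For gradients, and so always when $d=1$, it does so for every $\theta<3/4$.

### 5.3. Curve Discrimination with Random Effects

Consider two equally likely populations. Each individual follows a diffusion whose drift is drawn from an unknown, population-specific law on $\mathcal D_\sigma$. Such curves need not be Markov.

Estimate the two densities from $n$ independent curves each, and assign a new curve to the population with the larger estimate. The excess misclassification probability is at most half the sum of the two $L^1(\nu)$ errors. By Theorem 2, its expectation is $O(n^{-\theta/2})$ for all $\theta<\theta_\sigma$.

## 6. Concluding Remarks

Under (D.1) and (D.2), the best exponent in (1) over cylindrical bases can be read from the curl of $b$ and the Hessian of $V$. In types I and II, the single basis $\mathcal E_0$ comes arbitrarily close to it. We have not decided whether a cylindrical basis can attain the endpoints $1/2$ and $3/4$. Regression and nonconstant diffusion matrices are not treated.

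## 7. Proofs

The constants $c,C$ may change from line to line. We use standard Malliavin calculus [17, Chapter 1].

For $h\in\mathfrak h$, let $H(t)=\int_0^th$, and let $\partial_h$ be the derivative along the shift $W\mapsto W+H$. For smooth adapted $v$,
$$\partial_h\int v\cdot dW=\int\partial_hv\cdot dW+\int v\cdot h\,dt.\tag{8}$$
By (D.1), $\Phi$ belongs to all the Sobolev spaces $\mathbb D^{m,p}$. By (D.2), so does $f_b=e^\Phi$, and the chain rule holds. To see this, cut off the exponential smoothly above a level tending to infinity and use dominated convergence.

### 7.1. Proof of Proposition 1

There are at most $4d\,2^j$ indices of level $j$. For $\varepsilon>0$, it follows that
$$\sum_GL_G\,\omega_G^{-1-\varepsilon}\le\prod_{i\in\Lambda}\Big(1+2^{-(1+\varepsilon)j(i)}\sum_{l\ge0}(C_02^l)^{-\varepsilon}\Big)<\infty.$$
Hence $\sum_{\omega_G\le T}L_G\le C_\varepsilon T^{1+\varepsilon}$, and the groups can be ordered as required.

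The squares of the members of $G$ sum to at most $L_G$. Integrating shows that $G$ has at most $L_G$ members, which proves the bound on positions.

Each filler has square at most $3$, and the members appended for $G$ follow its $L_G$ fillers. This gives $\sum_{k\le N}e_k^2\le4N$.

Finally, a product with $|u|\ge2$ has position $k>L_G\ge2^{|u|}$. Thus $d_k\le\log_2k$. □

### 7.2. Proof of Theorem 1

Put $C_*=\max(3,\|\eta_1\|_\infty,\|\eta_2\|_\infty)$. An *atom of level $j$* is a function $h\in\mathfrak h$ that vanishes outside a dyadic interval $I$ of length $2^{-j}$ and satisfies $|h|\le C_*2^{j/2}$. If $j\ge1$, we also require $\int h\,dt=\int th\,dt=0$.

Every $h_i$ is an atom. The primitive of an atom vanishes outside $\bar I$ and satisfies $|H|\le C_*2^{-j/2}$. If $j\ge1$, then $H(1)=0$ and $\int H\,dt=0$.

**Lemma 1.** *Let $b\in\mathcal D_\sigma$, and let $h_1,\dots,h_m$ be atoms of levels $j_1\ge\dots\ge j_m$. Then $\partial_{h_1}\cdots\partial_{h_m}\Phi=0$ unless their intervals are nested. For all $p\ge2$,*
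$$\|\partial_{h_1}\cdots\partial_{h_m}\Phi\|_p\le C^m(m!)^\gamma\,p^{\sigma/2}\,2^{-\sigma j_1}\prod_{a\ge3}2^{-j_a/2},$$
*where $C$ depends only on $A,\gamma,d$.*

For finite nonempty $u\subset\Lambda$, put
$$M_p(u)=\sup_{b\in\mathcal D_\sigma}\sum_{\mu\in\{1,2\}^u}\Big\|\prod_{i\in u}\partial_{h_i}^{\mu_i}f_b\Big\|_p.$$

**Lemma 2.** *Let $0\le\tau<\sigma/4$ and $r>1/(\sigma-2\tau)$. For all $p\ge2$ and $K>0$,*
$$\sum_u\big(K^{|u|}2^{\tau J(u)}M_p(u)\big)^r<\infty.$$

For $\chi\in\mathcal A\setminus\{1\}$ with interval $[a2^{-l},(a+1)2^{-l})$, put $l(\chi)=l$ and $\delta(\chi)=\min(a+1,2^l-a)$.

**Lemma 3.** *Let $p>2$, and put $t_p(\chi)=C\,2^{-l(\chi)(1/2-1/p)}\delta(\chi)^{-2}$ with a suitable absolute constant $C$. For $b\in\mathcal D_\sigma$, the coefficient of $f_b$ on the product (4) is at most $M_p(u)\prod_{i\in u}t_p(\chi_i)$ in absolute value.*

#### 7.2.1. Deduction of the Theorem

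The supremum defining $\alpha_k$ may be taken over the $f_b$ alone.

Put $r=2(1-\theta)$, so that $r>1/\sigma\ge1/2$. At each level, a given value of $\delta$ occurs at most four times. Since $2r>1$, the sum $K^r=\sum_\chi t_4(\chi)^r$ is finite. Lemma 3, and Lemma 2 with $\tau=0$, give
$$\sum_k\alpha_k^r\le1+\sum_u\big(K^{|u|}M_4(u)\big)^r<\infty.$$

Next choose $\theta'\in(\theta,\theta_\sigma)$ and $p$ with $1-2/p>\theta'$. Then
$$K_1^2=\sum_\chi(C_02^{l(\chi)})^{\theta'}t_p(\chi)^2<\infty.$$
By Proposition 1, $k^\theta\le C\omega_G^{\theta'}$ whenever $e_k\in G$. Therefore
$$\sum_kk^\theta\alpha_k^2\le1+C\sum_u\big(K_1^{|u|}2^{\theta'J(u)/2}M_p(u)\big)^2.$$
Lemma 2 applies with $\tau=\theta'/2$ and $r=2$, because $\theta'<\theta_\sigma\le\sigma/2$. □

#### 7.2.2. Proof of Lemmas

**Proof of Lemma 1.** Write $C_m$ for any bound of the form $C^m(m!)^\gamma$. By (5) and (8), the derivative equals
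$$\int D^mb[H_1,\dots,H_m]\cdot dW+\sum_{a=1}^m\int D^{m-1}b[(H_c)_{c\ne a}]\cdot h_a\,dt-\frac12\int D^m|b|^2[H_1,\dots,H_m]\,dt,\tag{9}$$
where the spatial derivatives are evaluated at $(t,W_t)$. Every integrand vanishes almost everywhere outside the intersection of the intervals. This proves the first assertion.

Suppose the intervals are nested, and let $I$ be the smallest. Set $j_2=0$ if $m=1$, and put
$$\Pi=\prod_{a\ge3}2^{-j_a/2},\qquad Y=1+\sup_t|W_t|,\qquad\Omega=\operatorname{osc}_IW.$$
Then $\|Y\|_p\le C\sqrt p$ and $\|\Omega\|_p\le C\sqrt p\,2^{-j_1/2}$.

*The case $\sigma=1$.* By the Burkholder–Davis–Gundy inequality, the first term of (9) has norm at most $C_m\sqrt p\,2^{-j_1}\Pi$.

Leibniz's rule gives $\|D^m|b|^2(t,x)\|\le C_m(1+|x|)$. The last term is thus at most $C_mY2^{-j_1}\Pi$.

A middle term with $a\ge2$ is at most
$$C_m2^{-j_1}\,2^{j_a-(j_1+j_2)/2}\,\Pi\le C_m2^{-j_1}\Pi.$$

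The remaining term is $\int R\cdot h_1\,dt$, with $R(t)=D^{m-1}b(t,W_t)[H_2,\dots,H_m]$. If $j_1=0$, it is at most $C_mY$. Otherwise $\int h_1=0$, so it is at most $C2^{-j_1/2}\operatorname{osc}_IR$. For $c\ge2$ we have $\operatorname{osc}_IH_c\le C2^{-j_c/2}2^{j_2-j_1}$. Hence
$$\operatorname{osc}_IR\le C_m2^{-j_2/2}\Pi\,\big(\Omega+2^{-j_1}Y+2^{j_2-j_1}\big)\le C_m\Pi\,\big(\Omega+2^{-j_1/2}Y\big).$$
Taking $L^p$ norms proves this case.

*The case $\sigma=2$.* If $j_1=0$, the previous case suffices. Otherwise $H_1(1)=0$. By (6), the derivative is then $-\int R\cdot H_1\,dt$, where now
$$R(t)=D^{m-1}\nabla V(t,W_t)[H_2,\dots,H_m].$$
For $k\ge1$, (D.1) and Leibniz's rule give
$$\|D^kV(t,x)\|\le C_k(1+|x|),\qquad\|D^kV(t,x)-D^kV(t',x)\|\le C_k(1+|x|)\,|t-t'|^{1/2}.$$
As above, $\operatorname{osc}_IR\le C_m\Pi\,Y(\Omega+2^{-j_1/2})$. Since $\int H_1=0$ and $\int|H_1|\le C2^{-3j_1/2}$, the $L^p$ norm of the derivative is at most $C_m\,p\,2^{-2j_1}\Pi$. □

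**Proof of Lemma 2.** The spaces $\ell^r$ increase with $r$, and $1/(\sigma-2\tau)<2/\sigma$. We may therefore assume $r<2/\sigma$.

Let $\widetilde\Lambda=\Lambda\times\{1,2\}$, where $(i,c)$ inherits the atom, level and interval of $i$. Each dyadic interval carries at most $8d$ elements. Encode $(u,\mu)$ by the set
$$T=\{(i,c):i\in u,\ c\le\mu_i\},$$
and write $\partial_T$ for the corresponding derivative. The encoding is injective, $|T|\ge|u|$, and the sum of levels $J(T)$ is at least $J(u)$. Since $M_p(u)$ has $2^{|u|}$ terms, it suffices to prove, for every $K\ge1$, that
$$\sum_TS_T^r<\infty,\qquad S_T=K^{|T|}2^{\tau J(T)}\sup_b\|\partial_Tf_b\|_p.$$

Call a nonempty finite set with nested intervals a *chain*. By the chain rule and Lemma 1,
$$\partial_Tf_b=f_b\sum_\pi\prod_{B\in\pi}\partial_B\Phi,$$
where $\pi$ ranges over the partitions of $T$ into chains.

Fix a total order on $\widetilde\Lambda$ along which levels are nondecreasing. A partition is determined by giving each element its predecessor in its block, if it has one. The predecessor's interval contains the element's interval. Hence there are at most $\prod_{a\in T}9d(1+j_a)$ partitions into chains.

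If $\pi$ has $q$ blocks, Hölder's inequality bounds the norm of its term by $\|f_b\|_{2p}\prod_B\|\partial_B\Phi\|_{2pq}$. With constants now depending on $p$ and $K$, Lemma 1 gives
$$S_T\le C\max_\pi\,|\pi|^{\sigma|\pi|/2}\prod_{B\in\pi}w(B).\tag{10}$$
Here, for a chain with levels $j_1\ge\dots\ge j_m$,
$$w(B)=C^m(m!)^\gamma\Big(\prod_{a=1}^m(1+j_a)\,2^{\tau j_a}\Big)\,2^{-\sigma j_1}\prod_{a\ge3}2^{-j_a/2}.$$

A chain has at most $8d$ elements of each level, so $J(B)\ge m^2/(16d)-m$. For every $\varepsilon>0$, this implies $C^m(m!)^\gamma\prod_a(1+j_a)\le C_\varepsilon2^{\varepsilon J(B)}$. Consequently,
$$w(B)\le C_\varepsilon\,2^{-(\sigma-2\tau-2\varepsilon)j_1}\prod_{a\ge3}2^{-(1/2-\tau-\varepsilon)j_a}.$$

To sum over chains, choose the finest element, then the second finest if there is one, and then the others. This gives
$$\Sigma:=\sum_Bw(B)^r\le C\sum_{j\ge0}(1+j)\,2^{j-r(\sigma-2\tau-2\varepsilon)j}\prod_{l\ge0}\big(1+2^{-r(1/2-\tau-\varepsilon)l}\big)^{8d}.$$
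The right side is finite for small $\varepsilon$.

A partition with $q$ blocks is a set of $q$ distinct chains, and it determines $T$. By (10),
$$\sum_TS_T^r\le C\sum_{q\ge1}q^{\sigma rq/2}\,\frac{\Sigma^q}{q!}.$$
This series converges because $\sigma r/2<1$. □

**Proof of Lemma 3.** Put $z=\mathsf N^{-1}$ and $y_*=\min(y,1-y)$. Mills' inequality gives $z'\le C/\{(1+|z|)y_*\}$. Since $z''=z(z')^2$, we also have $|z''|\le C/y_*^2$.

Let $Q$ be the interval of $\chi$, and let $\chi^{[1]},\chi^{[2]}$ be its successive primitives starting from $0$. Take $F$ smooth and bounded, with bounded derivatives.

If $\delta=1$, integrate by parts once:
$$\int_0^1F(z)\chi\,dy=-\int_0^1F'(z)\,z'\chi^{[1]}dy,\qquad|\chi^{[1]}|\le C2^{l/2}y_*\mathbf 1_Q.$$
If $\delta\ge2$, then $\chi$ has two vanishing moments and $y_*\ge\delta2^{-l-1}$ on $Q$. Integrate by parts twice:
$$\int_0^1F(z)\chi\,dy=\int_0^1\{F''(z)(z')^2+F'(z)z''\}\chi^{[2]}dy,\qquad|\chi^{[2]}|\le C2^{-3l/2}\mathbf 1_Q.$$

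In both cases,
$$\int_0^1F(z)\chi\,dy=\sum_{c=1}^2\int_0^1F^{(c)}(z)\,g_c\,dy,\qquad|g_c|\le C2^{l/2}\delta^{-2}\mathbf 1_Q.$$
The norm of $g_c$ in $L^{p/(p-1)}[0,1]$ is at most $t_p(\chi)$.

Apply this identity in each variable $\xi_i$, $i\in u$, to a smooth function of finitely many $\xi$'s that is bounded together with its derivatives. Such functions are dense in $\mathbb D^{2|u|,p}$, so the resulting identity holds for $f_b$. Hölder's inequality and the independence of the $\xi_i$ finish the proof. □

### 7.3. Proof of Theorem 2

We use Freedman's inequality [18]. Suppose martingale differences are bounded by $B$ and their conditional variances sum to at most $v$. Then their sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2Bx)\}$.

For $k\le N_n$, Proposition 1 gives $e_k^2\le4N_n$. The bound in (D.2) passes to $\mathcal K_\sigma$. Hölder's inequality with $p=\sqrt{\ln n}$ yields
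$$\int e_k^2f_i\,d\nu\le e^{Ap}(4N_n)^{1/p}\le e^{C\sqrt{\ln n}}=:v_n.$$
In the bounded case, take $v_n=C_f$ instead. In either case, $\kappa_n^2\ge32(v_n+3\kappa_n)$ for large $n$.

Put $\bar\beta_k=\langle\bar f_n,e_k\rangle$, so that $|\bar\beta_k|\le\alpha_k$. Freedman's inequality with $B=4\sqrt{N_n}$ and $x=n\lambda_n/2$ gives
$$\mathbb P\big(|\widehat\beta_k-\bar\beta_k|>\lambda_n/2\big)\le2\exp\Big\{-\frac{\kappa_n^2\ln n}{8(v_n+3\kappa_n)}\Big\}\le2n^{-4}.$$
We always have $\|\widehat f_n\|^2\le4N_n$ and $\|\bar f_n\|\le e^{2A}$. The union of these events over $k\le N_n$ therefore contributes $O(n^{-2})$ to the risk.

Outside this union, a coefficient with $\alpha_k<\lambda_n/2$ is discarded, and every other coefficient up to $N_n$ has error at most $3\lambda_n/2$. The first coefficient is exact almost surely. For $\theta'\in(\theta,\theta_\sigma)$, Theorem 1 gives
$$\|\widehat f_n-\bar f_n\|^2\le9\sum_k\min(\alpha_k,\lambda_n)^2+\sum_{k>N_n}\alpha_k^2\le C\big(\lambda_n^{2\theta'}+N_n^{-\theta'}\big)\le Cn^{-\theta}.\qquad\square$$

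### 7.4. Proof of Theorem 3

Write $f=f_b$. In type III, $V(t,x)=v_0(t)+v_1(t)\cdot x$. By (6), $f$ is then a function of $W_1$ and $\int v_1\cdot W\,dt$, which are $d+1$ scores.

From now on, let $\sigma=1$ in type I and $\sigma=2$ in type II.

*Upper bound.* For $j\ge1$, let $g_j$ be the conditional expectation of $f$ given the $d\,2^{j+1}$ scores $\xi_i$ with $j(i)<j$. The Gaussian Poincaré inequality in the remaining variables and Lemma 1 give
$$\|f-g_j\|^2\le\sum_{j(i)\ge j}\|f\,\partial_{h_i}\Phi\|^2\le C2^{j(1-2\sigma)}.$$

*Lower bound, step 1: localization.* Choose unit vectors $v,v'$ such that the function
$$\Gamma=Db[v]\cdot v'-Db[v']\cdot v\quad\text{(type I)},\qquad\Gamma=-D^2V[v,v]\quad\text{(type II)}$$
does not vanish identically. By continuity, $\Gamma(t_0,\cdot)\not\equiv0$ for some $t_0\in(0,1)$. Put $P=\operatorname{sign}\Gamma(t_0,W_{t_0})$.

The function $t\mapsto\mathbb E_\nu[Pf\,\Gamma(t,W_t)]$ is continuous, and it is positive at $t_0$. Hence it is at least $c>0$ on some dyadic interval $I_0$.

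*Step 2: an almost diagonal matrix.* Split $I_0$ into $K$ dyadic intervals $[t_a,t_a+\ell)$, so that $\ell\asymp1/K$. Let $\phi_2,\phi_3$ be the orthonormal Legendre polynomials of degrees $2$ and $3$ on $[0,1]$, extended by zero. Let $\bar\phi_2(y)=\int_0^y\phi_2$. Define the atoms
$$h_a=\ell^{-1/2}\phi_2\Big(\frac{t-t_a}\ell\Big)v,\qquad h_a'=\begin{cases}\ell^{-1/2}\phi_3\big(\frac{t-t_a}\ell\big)v'&\text{in type I},\\ h_a&\text{in type II}.\end{cases}$$
Each of the two families is orthonormal. We claim that, with a remainder measured in $L^2(\nu)$ uniformly in $a$,
$$\partial_{h_a}\partial_{h_a'}\Phi=\varkappa\,\ell^\sigma\,\Gamma(t_a,W_{t_a})+O(\ell^{\sigma+1/2}),\qquad\varkappa>0.\tag{11}$$

In type I, the first and last terms of (9) are $O(\ell^{3/2})$. Freezing $Db$ at $(t_a,W_{t_a})$ in the two middle terms also costs $O(\ell^{3/2})$. One integration by parts then gives (11) with $\varkappa=\int\bar\phi_2\phi_3$. This is positive because $\bar\phi_2$ is a cubic with positive leading coefficient.

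In type II, freeze $D^2V$ in $-\int D^2V[H_a,H_a]\,dt$. This gives (11) with $\varkappa=\int\bar\phi_2^2$.

Define the bilinear form
$$\mathsf T(h,h')=\mathbb E_\nu[P\,\partial_h\partial_{h'}f]=\mathbb E_\nu[Pf\,\partial_h\partial_{h'}\Phi]+\mathbb E_\nu[Pf\,\partial_h\Phi\,\partial_{h'}\Phi],$$
and the $K\times K$ matrix $\mathsf M_{ac}=\mathsf T(h_a,h_c')$.

By Lemma 1, the first summand gives a diagonal matrix. By (11) and step 1, its diagonal entries are at least $c\ell^\sigma$ for large $K$. By Lemma 1 again, the second summand has entries $O(\ell^{2\sigma})$. The Eckart–Young theorem now gives, in Frobenius norm,
$$\inf_{\operatorname{rank}\mathsf R\le K/2}\|\mathsf M-\mathsf R\|_F\ge c\ell^\sigma\sqrt K-CK\ell^{2\sigma}\ge cK^{1/2-\sigma}\qquad(K\ge K_0).\tag{12}$$

*Step 3: removing $N$ scores.* Let $g$ be a function of $N$ scores. Let $E\subset\mathfrak h$ be spanned by their directions and by the $d$ directions defining $W_{t_0}$. Let $Q$ be the orthogonal projection on $E^\perp$, and put $\mathsf M'_{ac}=\mathsf T(Qh_a,Qh'_c)$.

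The matrix $\mathsf M-\mathsf M'$ has rank at most $2(N+d)$. Take for $K$ the least power of $2$ that is at least $K_0$ and $4(N+d)$. Then (12) gives
$$\|\mathsf M'\|_F\ge cN^{1/2-\sigma}.$$

For $h,h'\in E^\perp$, put $Z(h,h')=W(h)W(h')-\langle h,h'\rangle$. This variable is centered and independent of $(P,g)$. Gaussian integration by parts in $E^\perp$ therefore gives
$$\mathsf T(h,h')=\mathbb E_\nu[Pf\,Z(h,h')]=\mathbb E_\nu[P(f-g)\,Z(h,h')].$$
By the isometry for double Wiener integrals, the variable $Z_*=\sum_{a,c}\mathsf M'_{ac}Z(Qh_a,Qh'_c)$ satisfies $\|Z_*\|\le\sqrt2\,\|\mathsf M'\|_F$. Hence
$$\|\mathsf M'\|_F^2=\mathbb E_\nu[P(f-g)Z_*]\le\sqrt2\,\|f-g\|\,\|\mathsf M'\|_F.$$
It follows that $\|f-g\|^2\ge cN^{1-2\sigma}$, with $c$ independent of $g$ and of its scores. □

### 7.5. Proof of Theorem 4

In types I and II, Theorem 1 gives $\theta^*(f_b)\ge\theta_\sigma$. Conversely, suppose that $f_b\in\mathcal M_\theta(\mathcal E)$ with $\mathcal E$ cylindrical. For small $\lambda$, put
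$$g_\lambda=\sum_{k\le\lambda^{-2}}\beta_k\,\mathbf 1\{|\beta_k|\ge\lambda\}\,e_k.$$
By (2) and Definition 1, $g_\lambda$ depends on at most $C_\varepsilon\lambda^{-2(1-\theta)-\varepsilon}$ scores. By (2) and (3), $\|f_b-g_\lambda\|^2\le C\lambda^{2\theta}$. Apply Theorem 3, and let $\lambda\to0$ and then $\varepsilon\to0$. We obtain
$$\theta\le(2\sigma-1)(1-\theta),\qquad\text{that is,}\quad\theta\le\theta_\sigma.$$

In type III, $f_b$ is a function of $d+1$ orthonormal scores. Complete $f_b/\|f_b\|$ to an orthonormal basis of the square integrable functions of these scores. Multiply it by the Hermite products in a complementary orthonormal family of scores. Infinitely many of the resulting functions depend on only $d+1$ scores, so they can all be listed with $d_k=O(1+\log k)$. In this basis $f_b$ has one nonzero coefficient, and hence $\theta^*(f_b)=1$.

For the last assertion, note that $\lambda_n\ge n^{-1/2}$ and $N_n\le n$. If $k\ge2$ and $|\beta_k|<\lambda_n/2$, the error in the $k$-th coefficient is at least $|\beta_k|$, whether that coefficient is kept or discarded. For every sample, therefore,
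$$\|\widehat f_n-f_b\|^2\ge\max\Big\{\sum_{k>n}\beta_k^2,\ \sum_{k\ge2}\beta_k^2\,\mathbf 1\big\{|\beta_k|<\tfrac12n^{-1/2}\big\}\Big\}.$$
A risk of order $O(n^{-\theta})$ with $\theta_\sigma<\theta<1$ would imply $f_b\in\mathcal M_\theta(\mathcal E)$, by (2) and (3). We have just excluded this. □

### 7.6. Proof of Proposition 2

Write $f=f_b$, and choose a coordinate vector $v$ with $b(1,\cdot)\cdot v\not\equiv0$. The Karhunen–Loève scores generate the $\sigma$-field. Hence there is a function $P$ of finitely many of them, with $|P|\le1$, such that
$$c_0=\mathbb E_\nu[Pf\,b(1,W_1)\cdot v]\ne0.$$

Put $\zeta_k=W(\sqrt2\cos(\pi_kt)\,v)$. For large $k$, $P$ does not depend on $\zeta_k$. Gaussian integration by parts and (6) then give
$$\mathbb E_\nu[Pf\zeta_k]=\frac{\sqrt2}{\pi_k}\Big\{(-1)^{k-1}c_0-\int_0^1\sin(\pi_kt)\,\mathbb E_\nu[Pf\,\nabla V(t,W_t)\cdot v]\,dt\Big\}.$$
By the Riemann–Lebesgue lemma, this has absolute value at least $c/k$ for all $k\ge k_0$.

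At least $N$ of the $\zeta_k$ with $k_0\le k\le k_0+2N$ are not used by $g$. For these, $\mathbb E_\nu[Pg\zeta_k]=0$. Bessel's inequality gives
$$\|f-g\|^2\ge\|P(f-g)\|^2\ge\frac{cN}{(k_0+2N)^2}\ge\frac cN.$$
The assertion on $\mathcal M_\theta(\mathcal E)$ follows from the first paragraph of Section 7.5, with this bound in place of Theorem 3. □
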